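# Sampling the Exponential Mechanism by Postprocessing the Discrete Laplace Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Hillebrand, Imola, Pagh and Sejer convert a discrete Laplace release into the Laplace or Staircase mechanism, one coordinate at a time. We ask whether it can also be converted into the exponential mechanism, whose output depends on all coordinates at once. For the exponential mechanism with privacy parameter $\beta$ we show:

1. One release with budget $2\beta$ suffices to select one of any number of items.
2. One release with budget $O(\beta)$ suffices to select a $k$-subset or a spanning tree. More generally, budget $O(\beta/\theta)$ suffices for every weighted set system whose generating polynomial has no zeros in a sector of half-angle $\theta$. This dependence on $\theta$ is optimal.

The output distributions are exact, and the budgets do not depend on the dimension $n$.

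The main step shows that debiasing Laplace noise preserves the positivity of any function whose logarithm has bounded partial derivatives in a complex neighborhood of $\mathbb R^n$. The resulting sampling probabilities are signed sums of $3^n$ terms. We nevertheless sample from them exactly, using an expected $O(n)$ evaluations of conditional generating polynomials and their gradients.

## 1 Introduction

Suppose that scores $x\in\mathbb Z^n$ have been published once, with independent discrete Laplace noise. Hillebrand et al. (2026) show that this release supports two kinds of post-processing. It gives an unbiased estimator of every subexponential function of $x$, and it gives exact samples from the Laplace and Staircase mechanisms on input $x$.

We consider another standard tool, the exponential mechanism of McSherry and Talwar (2007). For example, let $x$ be the edge scores of a graph. Can an analyst who sees only the noisy scores draw a spanning tree with probability exactly proportional to $\exp(\beta\cdot\text{true score})$?

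**From Debiasing to Simulation.** The two kinds of post-processing are linked. The probability that a simulator outputs $a$, as a function of the release, is an unbiased estimator of the target probability $P_a(x)$. The estimator of Hillebrand et al. is unique, so a simulator exists exactly when their estimator of every $P_a$ is nonnegative.

This is a strong requirement. The estimator has $3^n$ terms of both signs, and it can have exponential variance even for a monotone indicator function (Hillebrand et al., 2026, Proposition 8). Some mechanisms with a constant privacy parameter need budget $\ln n-O(1)$ to be simulated, as we recall in Section 2.

**Complex Zeros.** We show that nonnegativity follows from a Lee–Yang type condition: the partition function has no zeros near real space. The required budget then depends only on $\beta$ and on the width of the zero-free region. Many combinatorial families have such a region of constant width.

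**Applications to Distributed Settings.** Each coordinate may belong to a different party, who sends one noisy number. Our results therefore implement these central mechanisms exactly, without interaction or a trusted curator. The set system can be chosen after the release, provided the choice does not depend on the noise. Any number of set systems can be served from the same release. Each answer has exactly the right marginal distribution, and all answers together retain the privacy guarantee of the release.

### 1.1 Overview of Our Contributions

Section 2 gives the simulation results. We first treat the selection of one item with budget $2\beta$ (Theorem 2). We then state a general positivity theorem (Theorem 3) and deduce that budget $O(\beta/\theta)$ suffices for all sector-stable set systems (Theorem 5). To our knowledge, no exact simulation with a dimension-independent budget was known, even for selecting one item.

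Section 3 proves the positivity theorem. We write the debiased function as a Gaussian expectation of a complex exponential, and show that its logarithm is a convergent series with real terms.

Section 4 turns this series into an exact sampler (Theorem 10). For spanning trees it runs in expected polynomial time.

Section 5 proves lower bounds. The factor $1/\theta$ cannot be improved (Theorem 12). In particular, for small $\beta$, perfect matchings of $K_{N,N}$ need budget $\Theta(\beta N)$, while spanning trees need only $\Theta(\beta)$. Even for selection, some loss in the privacy parameter is unavoidable (Proposition 13).

### 1.2 Related Work

**Debiasing Laplace Noise.** Calmon et al. (2025) debias univariate functions of the Laplace mechanism. Hillebrand et al. (2026) treat the multivariate discrete case, and Du et al. (2026) compose debiasing operators for different noise distributions. These estimators need not be nonnegative when the target function is. Removing noise by a complex perturbation goes back at least to Stefanski (1989).

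**Transformations between Mechanisms.** Ghosh et al. (2009) derive optimal mechanisms for a single count from the discrete Laplace mechanism, and Brenner and Nissim (2010) rule out such universal optimality for histograms. Gupte and Sundararajan (2010) characterize the mechanisms derivable from a single noisy count by a three-term inequality, which is the case $n=1$ of Lemma 1(a). Fernandes et al. (2021) show that the Laplace mechanism is derivable in this sense.

The closest general framework is that of Lou, Bresler and Pananjady (2024). They construct signed kernels from multivariate Laplace models to general targets, bound the simulation error through the negative part of the kernel, and note some exact reductions. Lemma 1(b) is an instance of their construction. Our contribution is to prove that the negative part vanishes, in every dimension, for a large class of targets that couple the coordinates.

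**Sampling by Perturbation.** The Gumbel-max trick samples the exponential mechanism from perturbed scores. Those scores are not purely private, so they cannot be obtained from a Laplace release. For private spanning trees, Sealfon (2016) and Pagh et al. (2025) compute an optimal tree for perturbed weights, which in general gives a different distribution from ours. Dughmi et al. (2017) sample exponential weights exactly from an unbounded number of independent noisy observations. Here only one observation is available.

**Zero-Freeness and Tree Expansions.** We use sector stability as studied by Alimohammadi et al. (2021), and Lemma 4 adapts their complex-analytic bounds on correlations. The tree formula for Gaussian cumulants comes from Brydges and Kennedy (1987) and Abdesselam and Rivasseau (1995). Summing it against factorial derivative bounds follows the loop vertex expansion of Rivasseau (2007). We bound each tree by passing vectors in $\ell_\infty$ along its edges. This needs no locality assumption, and it also gives the sampler.

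### 1.3 Definitions

A mechanism is $\varepsilon$-differentially private ($\varepsilon$-DP) if the probability of each event changes by a factor of at most $e^\varepsilon$ between inputs at $\ell_1$-distance at most 1.

**Definition 1 (Laplace mechanisms).** Let $p=e^{-\varepsilon}$. The mechanism $\mathrm{DLap}_\varepsilon$ adds to each coordinate of $x\in\mathbb Z^n$ independent noise with mass $\frac{1-p}{1+p}p^{|m|}$ at $m\in\mathbb Z$. The mechanism $\mathrm{Lap}_\varepsilon$ adds to each coordinate of $x\in\mathbb R^n$ independent noise with density $\frac\varepsilon2e^{-\varepsilon|t|}$.

**Definition 2 (Simulation).** A mechanism $\mathcal M$ *simulates* $\mathcal A$ if there is a randomized map $R$ such that $R(\mathcal M(x))$ and $\mathcal A(x)$ have the same distribution for every input $x$ of $\mathcal M$.

**Definition 3 (Exponential mechanism).** Let $\mu:\{0,1\}^n\to[0,\infty)$ be nonzero, with generating polynomial $Z(w)=\sum_a\mu(a)\prod_jw_j^{a_j}$. For $\beta>0$, the mechanism $\mathrm{EM}_{\mu,\beta}$ outputs $a$ with probability
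$$P_a(x)=\frac{\mu(a)e^{\beta\langle a,x\rangle}}{Z(e^{\beta x})},$$
where $e^{\beta x}$ is taken coordinatewise.

For $a$ in the support of $\mu$ we have $|\partial_j\log P_a|\le\beta$, so this mechanism is $\beta$-DP.

**Definition 4 (Sector stability).** For $0<\theta\le\pi/2$, we call $\mu$ *$\theta$-stable* if $Z(w)\ne0$ whenever every $w_j$ is nonzero and satisfies $|\arg w_j|<\theta$.

Let $\Delta_jf(x)=f(x+e_j)-2f(x)+f(x-e_j)$ and $c=p/(1-p)^2=1/(4\sinh^2(\varepsilon/2))$. The discrete and continuous debiasing operators are
$$U_\varepsilon=\prod_{j=1}^n(I-c\Delta_j),\qquad D_\varepsilon=\prod_{j=1}^n(I-\varepsilon^{-2}\partial_j^2).$$
We use two facts from Hillebrand et al. (2026, Theorems 2, 4 and 10).

- **(H1)** For bounded $f:\mathbb Z^n\to\mathbb R$, the function $U_\varepsilon f$ is the only bounded $g$ with $\mathbb E\,g(\mathrm{DLap}_\varepsilon(x))=f(x)$ for all $x$.
- **(H2)** $\mathrm{DLap}_\varepsilon$ simulates $\mathrm{Lap}_\varepsilon$ by adding explicit independent noise to each coordinate.

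## 2 Simulating the Exponential Mechanism

We begin with the link between simulation and nonnegativity.

**Lemma 1.** *Let $\mathcal A$ have a finite range and output probabilities $P_a(x)$.*

*(a) $\mathrm{DLap}_\varepsilon$ simulates $\mathcal A$ if and only if $U_\varepsilon P_a\ge0$ on $\mathbb Z^n$ for every $a$.*

*(b) Suppose that $\mathcal A$ is defined on $\mathbb R^n$, and that every $P_a$ has bounded derivatives of each order and satisfies $D_\varepsilon P_a\ge0$. Then outputting $a$ with probability $D_\varepsilon P_a(y)$, where $y=\mathrm{Lap}_\varepsilon(x)$, simulates $\mathcal A$. Hence $\mathrm{DLap}_\varepsilon$ also simulates $\mathcal A$.*

*Proof.* Both operators fix constants, so $\sum_aU_\varepsilon P_a=\sum_aD_\varepsilon P_a=1$. Part (a) now follows from (H1). For (b), two integrations by parts give $\mathbb E[(f-\varepsilon^{-2}f'')(x+\eta)]=f(x)$ for univariate Laplace noise $\eta$. Apply this in each coordinate, and then use (H2). ∎

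**Comment.** Privacy of the target is not enough. Randomized response on the parity of $\sum_jx_j$ is $\beta$-DP and has probabilities $\frac12(1\pm\tanh(\beta/2)(-1)^{\sum_jx_j})$. The operator $U_\varepsilon$ multiplies the parity by $\coth^{2n}(\varepsilon/2)$. Simulation therefore requires $\tanh(\beta/2)\le\tanh^{2n}(\varepsilon/2)$, which for fixed $\beta$ forces $\varepsilon\ge\ln n-O(1)$.

**Selecting One Item.** The *selection mechanism* with weights $\mu_1,\dots,\mu_n>0$ outputs $i$ with probability proportional to $\mu_ie^{\beta x_i}$. Its simulator has a closed form. Define
$$A(s)=\frac{3+3s-s^2}4,\qquad B(s)=\frac{4+s-s^2}4.$$

**Theorem 2.** *For every $n$, both $\mathrm{Lap}_{2\beta}$ and $\mathrm{DLap}_{2\beta}$ simulate the selection mechanism. Given $y=\mathrm{Lap}_{2\beta}(x)$, the simulator sets $q_j=P_j(y)$ and outputs $i$ with probability*
$$q_i\int_0^\infty e^{-t}A(tq_i)\prod_{j\ne i}B(tq_j)\,dt.\tag{1}$$
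*These probabilities can be computed with $O(n^2)$ arithmetic operations.*

The integrand takes negative values, but its integral over $[0,1]$ outweighs all of them. The proof is in Appendix A.1.

**General Set Systems.** Write $S(\rho)=\{z\in\mathbb C^n:\|\operatorname{Im}z\|_\infty<\rho\}$.

**Definition 5 (Regularity).** A function $F:\mathbb R^n\to(0,\infty)$ is *$\alpha$-regular* if $\log F$ extends to a holomorphic function $H$ on $S(1/\alpha)$ with $\|\nabla H\|_\infty\le\alpha$ at every point.

For output probabilities, the gradient bound at real points says that the mechanism is $\alpha$-DP. Regularity asks that this bound persist at nearby complex inputs.

**Theorem 3.** *If $F$ is $\alpha$-regular and $\varepsilon\ge10^5\alpha$, then $D_\varepsilon F>0$ on $\mathbb R^n$. Consequently, $\mathrm{Lap}_\varepsilon$ and $\mathrm{DLap}_\varepsilon$ simulate every finite-range mechanism whose output probabilities are $\alpha$-regular.*

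We prove this in Section 3. To apply it, let $u$ be a binary string of length at most $n$, and let $Z_u$ be the part of $Z$ coming from vectors that begin with $u$. Then $P_u(x)=Z_u(e^{\beta x})/Z(e^{\beta x})$ is the probability that the output has prefix $u$.

**Lemma 4.** *Let $\mu$ be $\theta$-stable and $\alpha=8\beta/\theta$. If $Z_u\not\equiv0$, then $P_u$ is $\alpha$-regular. If $Z_{u0}\not\equiv0$ and $Z_{u1}\not\equiv0$, then $f_u=\log P_{u1}-\log P_{u0}$ satisfies $\|\nabla f_u\|_1\le\alpha$ on $S(1/\alpha)$.*

The proof is in Appendix A.2. Taking strings of length $n$ and applying Theorem 3 gives our main result.

**Theorem 5.** *If $\mu$ is $\theta$-stable and $\varepsilon\ge10^6\beta/\theta$, then $\mathrm{Lap}_\varepsilon$ and $\mathrm{DLap}_\varepsilon$ simulate $\mathrm{EM}_{\mu,\beta}$.*

The theorem covers the following families.

| Output | $\theta$ | Source |
|---|---|---|
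| $k$-subsets, spanning trees, homogeneous strongly Rayleigh measures | $\pi/2$ | Choe et al. (2004); Borcea et al. (2009) |
| Vertices left unmatched by a weighted random matching | $\pi/2$ | Heilmann and Lieb (1972) |
| $k$-sets weighted by principal minors of a real matrix $Q$ with $Q+Q^\top\succeq0$ | $\pi/4$ | Alimohammadi et al. (2021, Lemma 12) |
| Arbitrarily weighted sets of size at most $s$ | $\pi/(2s)$ | Every monomial has positive real part |

Simulation also has a consequence for estimation. The general error bound of Hillebrand et al. (2026, Theorem 5) has a factor exponential in $n$. For averages under these mechanisms, such as edge marginals of a random spanning tree, the error is bounded by a constant.

**Corollary 6.** *Under the assumptions of Theorem 2 or Theorem 5, let $f(x)=\mathbb E\,\psi(\mathrm{EM}_{\mu,\beta}(x))$, where $\psi$ takes values in $[0,1]$. Then $0\le U_\varepsilon f\le1$, so this unbiased estimator has variance at most $1/4$.*

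*Proof.* By Lemma 1(a), $U_\varepsilon f=\sum_a\psi(a)U_\varepsilon P_a$ is a convex combination of values of $\psi$. ∎

## 3 Positivity of the Unbiased Estimator

Let $L=1/100$. Call a function $K$ *admissible* if it is holomorphic near the closure of $S(1/4)$, and on that closure it is bounded and satisfies $\|\nabla K\|_\infty\le L$. Throughout, $\gamma$ is a standard Gaussian vector in $\mathbb R^n$.

### 3.1 A Gaussian Representation

Cauchy's formula expresses $D_\varepsilon F$ as an average over a complex torus. We parametrize that torus by Gaussian variables.

Let $\Phi$ be the standard normal distribution function, which is entire, and put $\zeta(t)=e^{2\pi\mathrm i\Phi(t)}$. We apply $\zeta$ to vectors coordinatewise. Fix an $\alpha$-regular $F=e^H$, a point $y\in\mathbb R^n$ and $\varepsilon\ge10^5\alpha$. Set $r=1/(1000\alpha)$ and $\kappa=2/(\varepsilon r)^2\le2\cdot10^{-4}$, and define
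$$K(t)=H(y+r\zeta(t))-H(y)+\sum_{j=1}^n\log\bigl(1-\kappa\zeta(t_j)^{-2}\bigr).\tag{2}$$

**Lemma 7.** *The function $K$ is admissible. All moments of $K(\gamma)$ are real, $\mathbb E K(\gamma)=0$, and*
$$D_\varepsilon F(y)=F(y)\,\mathbb E\,e^{K(\gamma)}.$$

*Proof.* For $|\operatorname{Im}t|\le1/4$ we have $|\zeta'(t)/\zeta(t)|=|2\pi\Phi'(t)|\le\sqrt{2\pi}\,e^{1/32}<2.6$. Since $|\zeta|=1$ on the real line and $2.6/4<\ln2$, it follows that $1/2<|\zeta(t)|<2$. Thus (2) is holomorphic and bounded on the required region, and
$$|\partial_jK|\le2.6\Bigl(2r\alpha+\frac{8\kappa}{1-4\kappa}\Bigr)<L.$$

For real $t$ we have $\zeta(-t)=\overline{\zeta(t)}$. Since $H$ is real on $\mathbb R^n$, this gives $K(-t)=\overline{K(t)}$. The moments are therefore real by the symmetry of $\gamma$.

The variables $\zeta(\gamma_j)$ are independent and uniform on the unit circle, so the mean value property gives $\mathbb EK(\gamma)=0$. For one uniform variable $\zeta$ and a function $f$ holomorphic near the disc of radius $r$ around $y$,
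$$\mathbb E\bigl[(1-\kappa\zeta^{-2})f(y+r\zeta)\bigr]=f(y)-\tfrac{\kappa r^2}2f''(y)=f(y)-\varepsilon^{-2}f''(y).$$
Applying this in each coordinate proves the last identity. ∎

The phase of $e^{K(\gamma)}$ may range over an interval of length proportional to $n$, so we must still rule out cancellation.

### 3.2 Bounding the Cumulants

Let $T$ be a forest on $[k]$. Give its edges independent uniform labels in $[0,1]$. For $v\ne v'$, let $X_{vv'}$ be the smallest label on the path from $v$ to $v'$, or $0$ if there is no path. Put $X_{vv}=1$. The matrix $X$ is positive semidefinite (Abdesselam and Rivasseau, 1995). Given $X$, let $\gamma^1,\dots,\gamma^k\in\mathbb R^n$ be centered and jointly Gaussian with covariance $X\otimes I_n$.

For admissible $K_1,\dots,K_k$ define
$$\mathcal A_T=\Bigl[\prod_{\{v,v'\}\in T}\Bigl(\sum_{j=1}^n\partial_{t^v_j}\partial_{t^{v'}_j}\Bigr)\prod_{v=1}^kK_v(t^v)\Bigr]_{t^v=\gamma^v},\qquad
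\tau_k(K_1,\dots,K_k)=\sum_{T\text{ tree on }[k]}\mathbb E\,\mathcal A_T.$$
The form $\tau_k$ is symmetric and multilinear. We abbreviate $\tau_k(K,\dots,K)$ to $\tau_k(K)$. The next lemma is a known consequence of the forest formula, and Appendix B recalls its derivation.

**Lemma 8.** *For admissible $K$, we have $\mathbb E\,e^{sK(\gamma)}=\exp\bigl(\sum_{k\ge1}\tau_k(K)s^k/k!\bigr)$ as formal power series in $s$.*

We bound $\tau_k$ by constructing a bounded unbiased estimator for it.

**Lemma 9.** *Let $k\ge2$, let $K_1,\dots,K_k$ be admissible, and suppose $\|\nabla K_1\|_1\le M$ on the closure of $S(1/4)$. There is a random variable $W$ with*
$$\mathbb EW=\frac{\tau_k(K_1,\dots,K_k)}{(k-2)!},\qquad|W|\le ML\,2^{2-k}.$$
*It can be sampled with at most one evaluation of each $\nabla K_v$ and $O(k^3+k^2n)$ further operations.*

*Proof.* First fix a tree $T$ and the points $\gamma^v$. Let $b$ be the smallest neighbor of vertex $1$. Delete the edge $\{1,b\}$ and root the two parts at $1$ and $b$. Vertex $v$ then has $d_v=\deg_T(v)-1$ children, and $\sum_vd_v=k-2$.

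Define vectors $m_v\in\mathbb C^n$ from the leaves upward. The vector $m_v$ is the derivative of order $d_v$ of $\nabla K_v$ at $\gamma^v$, taken in the directions given by the vectors of its children. Summing the edge indices in this order gives $\mathcal A_T=\sum_j(m_1)_j(m_b)_j$.

We estimate these vectors recursively. If $d_v=0$, put $\hat m_v=\nabla K_v(\gamma^v)$. Otherwise write $d=d_v$, and for each child $l$ draw a fresh $\omega_l$ uniformly from the unit circle. Put
$$\hat m_v=(4d)^d\prod_l\bigl(\overline{\omega_l}\,\|\hat m_l\|_\infty\bigr)\cdot\nabla K_v\Bigl(\gamma^v+\frac1{4d}\sum_l\omega_l\frac{\hat m_l}{\|\hat m_l\|_\infty}\Bigr),$$
with $\hat m_v=0$ if some $\hat m_l=0$. The evaluation point lies in the closure of $S(1/4)$.

Averaging over the $\omega_l$ extracts the Taylor coefficient of $\prod_l\omega_l$, and so gives the derivative of $\nabla K_v$ in the directions $\hat m_l$. That derivative is multilinear, and the estimates of different children are independent. By induction, $\mathbb E\hat m_v=m_v$. Hence $\hat{\mathcal A}=\sum_j(\hat m_1)_j(\hat m_b)_j$ has mean $\mathcal A_T$. Using the $\ell_1$ norm at vertex $1$ and the $\ell_\infty$ norm at all other vertices,
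$$|\hat{\mathcal A}|\le ML^{k-1}4^{k-2}\prod_vd_v^{d_v}\qquad(0^0=1).\tag{3}$$

Now choose the tree at random. There are $N_k=\binom{2k-3}{k-1}\le4^{k-2}$ sequences of nonnegative integers $(d_v)$ with sum $k-2$. Choose one uniformly. Then choose uniformly among the $(k-2)!/\prod_vd_v!$ trees with degrees $d_v+1$, by shuffling a Prüfer sequence. Draw the labels and the points $\gamma^v$, and return
$$W=N_k\hat{\mathcal A}\Big/\prod_vd_v!.$$
This has the stated mean. By (3) and $d^d\le e^dd!$, we have $|W|\le ML(16eL)^{k-2}$, and $16eL<1/2$. Factoring $X$ and generating the points takes $O(k^3+k^2n)$ operations, which dominates the remaining work. ∎

*Proof of Theorem 3.* Take $K$ from (2). Then $\tau_1(K)=0$, and Lemma 9 with $M=nL$ gives $|\tau_k(K)|/k!\le nL^22^{2-k}$ for $k\ge2$. The series in Lemma 8 therefore converges for $|s|<2$, whatever the value of $n$. Since $K$ is bounded, $\mathbb Ee^{sK(\gamma)}$ is entire, so the identity of Lemma 8 holds at $s=1$. By Lemma 7,
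$$D_\varepsilon F(y)=F(y)\exp\Bigl(\sum_{k\ge2}\frac{\tau_k(K)}{k!}\Bigr).\tag{4}$$
The moments of $K(\gamma)$ are real, so its cumulants $\tau_k(K)$ are real. Thus (4) is positive.

If also $F\le1$, the gradient bound gives $|F|\le e^n$ on $S(1/\alpha)$. Cauchy's estimates then bound each derivative of $F$ on $\mathbb R^n$, and Lemma 1(b) applies. ∎

## 4 Exact Sampling in Expected Polynomial Time

Lemma 1 suggests evaluating $3^n$ terms for each possible output. We instead generate the output one bit at a time, without ever computing its probability.

**Remarks on Running Time.** We work in the real-RAM model. Elementary functions and $\Phi$ at complex arguments have unit cost, as do uniform and Gaussian samples. An *oracle call* takes a prefix $u$ and a point $w$ in the sector of Definition 4, and returns $Z_u(w)$ and $\nabla Z_u(w)$.

**Theorem 10.** *The simulation in Theorem 5 can be carried out exactly with an expected $O(n)$ oracle calls and $O(n^2)$ further operations, for every value of the release.*

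*Proof.* By (H2) we may start from $y=\mathrm{Lap}_\varepsilon(x)$. Put $G_u=D_\varepsilon P_u(y)$. Then $G_\emptyset=1$ and $G_u=G_{u0}+G_{u1}$. It suffices to extend each prefix $u$ by the bit $b$ with probability $G_{ub}/G_u$. If one of $Z_{u0},Z_{u1}$ vanishes identically, the bit is forced, and we detect this by evaluating at a positive point.

Otherwise, let $\alpha=8\beta/\theta$. For $s\in[0,1]$, the function $P_{u0}^{1-s}P_{u1}^s$ is $\alpha$-regular by Lemma 4. Let $K^{(s)}$ be its function (2). Then $K^{(s)}=K^{(0)}+sJ$, where
$$J(t)=f_u(y+r\zeta(t))-f_u(y).$$
The $\ell_1$ bound in Lemma 4 gives $\|\nabla J\|_1\le5.2\,r\alpha<L$, with no factor of $n$. By (4) and the symmetric multilinearity of $\tau_k$,
$$\frac{G_{u1}}{G_{u0}}=\frac{P_{u1}(y)}{P_{u0}(y)}\,e^\Lambda,\qquad
\Lambda=\sum_{k\ge2}\frac1{(k-1)!}\int_0^1\tau_k\bigl(J,K^{(s)},\dots,K^{(s)}\bigr)\,ds\in\mathbb R.$$

To estimate $\Lambda$, draw $k\ge2$ with probability $2^{1-k}$ and draw $s$ uniformly. Sample $W$ from Lemma 9 for the functions $J,K^{(s)},\dots,K^{(s)}$, and set $V=2^{k-1}\operatorname{Re}W/(k-1)$. Then $\mathbb EV=\Lambda$ and $|V|\le2L^2<1$. One sample of $V$ costs an expected $O(1)$ oracle calls and $O(n)$ operations.

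We finish by rejection sampling with the Poisson product estimator (Beskos et al., 2006). Repeat the following steps until a bit is accepted.

1. Propose $b$ with probability $P_{ub}(y)/P_u(y)$.
2. If $b=0$, accept with probability $e^{-1}$.
3. If $b=1$, draw $N\sim\mathrm{Poisson}(2)$ and independent copies $V_1,\dots,V_N$ of $V$. Accept with probability $\prod_{l\le N}(1+V_l)/2$.

Step 3 accepts with overall probability $\mathbb E[((1+\Lambda)/2)^N]=e^{\Lambda-1}$, so the accepted bit has odds $G_{u1}/G_{u0}$. The rounds are independent, and each succeeds with probability at least $e^{-2}$. Wald's identity, summed over the $n$ bits, gives the stated cost. ∎

For spanning trees of a simple graph with $N$ vertices and $n$ edges, each nonzero $Z_u$ is a monomial times the spanning tree polynomial of a minor. The matrix-tree theorem implements an oracle call in $O(N^3)$ operations, so the expected running time is $O(nN^3)$.

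## 5 Lower Bounds on the Privacy Budget

Extreme scores can restrict the exponential mechanism to two outputs. We say that $\mu$ *has an edge of length $\ell$* if the convex hull of its support has an edge whose endpoints are at Hamming distance $\ell$.

**Lemma 11.** *Suppose that $\mu$ has an edge of length $\ell$ and that $\mathrm{DLap}_\varepsilon$ simulates $\mathrm{EM}_{\mu,\beta}$. Then for some $t_0\in\mathbb R$, the function $h(m)=1/(1+e^{-\beta m-t_0})$ satisfies $0\le(I-c\Delta)^\ell h\le1$ on $\mathbb Z$.*

*Proof.* Let $a,b$ be the endpoints. Choose $v\in\mathbb Z^n$ so that $a$ and $b$ are exactly the maximizers of $\langle v,\cdot\rangle$ on the support. With $t_0=\ln(\mu(a)/\mu(b))$, we have $P_a(x+kv)\to h(\langle a-b,x\rangle)$ as $k\to\infty$.

Lemma 1(a) gives $0\le U_\varepsilon P_a\le1$. Since $U_\varepsilon$ is a finite combination of translations, these inequalities pass to the limit. On the limit function, $\Delta_j$ acts as $\Delta$ if $a_j\ne b_j$, and as zero otherwise. Finally, $\langle a-b,x\rangle$ takes every integer value. ∎

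**Theorem 12.** *If $\mu$ has an edge of length $\ell\le1/\beta$ and $\mathrm{DLap}_\varepsilon$ simulates $\mathrm{EM}_{\mu,\beta}$, then $\varepsilon\ge\beta\ell/6$.*

The proof, in Appendix C, shows that a smaller budget would amplify the frequency $\beta\ell$ of $h$ by more than Lemma 11 allows.

For $\ell\ge2$, the polynomial $Z=1+w_1\cdots w_\ell$ is $(\pi/\ell)$-stable and has an edge of length $\ell$. So for $\beta\le\theta/\pi$, the bound $O(\beta/\theta)$ in Theorem 5 is optimal up to an absolute constant.

Perfect matchings of $K_{N,N}$ give another tight example. A Hamiltonian cycle contains exactly two of them, and these span an edge of length $2N$. Every perfect matching has size $N$, so Theorem 5 applies with $\theta=\pi/(2N)$. The optimal budget is therefore $\Theta(\beta N)$ for $N\ge2$ and $\beta\le1/(2N)$.

The conversions of Hillebrand et al. keep the privacy parameter unchanged. For selection this is impossible.

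**Proposition 13.** *For $n\ge2$ and $\varepsilon\le\beta$, the mechanism $\mathrm{DLap}_\varepsilon$ does not simulate the selection mechanism.*

*Proof.* As $x_1\to-\infty$ we have $P_1(x+e_1)/P_1(x)\to e^\beta$, so the target is not $\varepsilon$-DP for $\varepsilon<\beta$.

For $\varepsilon=\beta$, apply Lemma 11 with $\ell=2$. Write $z=e^{\beta m+t_0}$, so that $h=z-z^2+O(z^3)$ as $m\to-\infty$. The operator $I-c\Delta$ multiplies $z^j$ by $1-\sinh^2(j\beta/2)/\sinh^2(\beta/2)$. Hence
$$(I-c\Delta)^2h=-\bigl(1-4\cosh^2(\beta/2)\bigr)^2z^2+O(z^3),$$
which is eventually negative. ∎

## 6 Discussion and Limitations

The constants in Theorems 3 and 5 have not been optimized and are too large for practical use. Only Theorem 2 has a small constant, and the best factor there, which lies between 1 and 2, remains open. We have not run experiments or studied finite-precision arithmetic.

We prove that sector stability is sufficient, and that the dependence on $\theta$ is optimal in the worst case. We do not determine the optimal budget for every individual $\mu$. A natural next case is the uniform measure on the bases of an arbitrary matroid. Its polytope has edges of length 2, so Theorem 12 is consistent with budget $O(\beta)$.

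Finally, several samples drawn from one release are in general dependent. They cannot replace independent runs of the exponential mechanism.

## A Omitted Proofs for Section 2

### A.1 Proof of Theorem 2

Put $w_j=\mu_je^{\beta y_j}$. Then
$$P_i(y)=\int_0^\infty(\lambda w_i)e^{-\lambda w_i}\prod_{j\ne i}e^{-\lambda w_j}\,\frac{d\lambda}\lambda.$$
On a function of $s=\lambda w_j$, the operator $I-(2\beta)^{-2}\partial_j^2$ acts as $I-\frac14(s\frac d{ds})^2$. It sends $se^{-s}$ to $A(s)se^{-s}$ and $e^{-s}$ to $B(s)e^{-s}$. Differentiating under the integral and substituting $t=\lambda\sum_jw_j$ shows that $D_{2\beta}P_i(y)$ equals (1). Every derivative of $P_i$ is a polynomial in $P_1,\dots,P_n$, and so is bounded. By Lemma 1(b), it remains to show that the integral in (1) is positive.

Write $f_-=\max(-f,0)$. We use four elementary facts for $s\ge0$.

1. On $[0,1]$ we have $A\ge3/4$ and $B\ge1$.
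2. We have $A_-\le B_-$, by fact 1 and $A-B=(2s-1)/4$.
3. We have $|A|,|B|\le e^{s/3}$. Indeed, both functions are at most $1+s/3$. The maximum of $B_-(s)e^{-s/3}$ is attained at $s=(7+\sqrt{53})/2$ and is less than $0.93$.
4. The function $B_-$ vanishes below $s_0=(1+\sqrt{17})/2>5/2$, and $\int_0^\infty e^{-s}B_-(s)\,ds=e^{-s_0}(\sqrt{17}+2)/4<0.12$.

By fact 1, the interval $[0,1]$ contributes at least $\frac34(1-e^{-1})>0.47$ to the integral.

Wherever the integrand is negative, one of its factors is negative. By facts 2 and 3 and $\sum_jq_j=1$, the negative part of the integrand has integral at most $\sum_jI_j$, where
$$I_j=\int_0^\infty e^{-t+t(1-q_j)/3}B_-(tq_j)\,dt=q_j\int_{s_0}^\infty e^{-s}B_-(s)\,z_j^2e^{-2s(z_j-1)/3}\,ds,\qquad z_j=1/q_j.$$
For $s\ge5/2$ and $z\ge1$,
$$z^2e^{-2s(z-1)/3}\le z^2e^{-5(z-1)/3}\le(6/5)^2e^{-1/3}<1.04.$$
Fact 4 now gives $\sum_jI_j<0.13$. The integral in (1) is therefore greater than $1/3$.

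For the running time, expand $\prod_jB(tq_j)$ once, in $O(n^2)$ operations. For each $i$, divide by $B(tq_i)$, multiply by $A(tq_i)$, and integrate using $\int_0^\infty e^{-t}t^k\,dt=k!$. This takes $O(n)$ operations for each $i$. ∎

### A.2 Proof of Lemma 4

*Stability of the prefixes.* We show by induction on the length of $u$ that $Z_u$ either vanishes identically or has no zeros in the sector. If $Z_u$ has no zeros there, then neither does $Z_{u0}+\lambda Z_{u1}$ for any $\lambda>0$, since this polynomial is obtained by rescaling one variable. Let $\lambda\to0$, or divide by $\lambda$ and let $\lambda\to\infty$. Hurwitz's theorem gives the claim for $Z_{u0}$ and $Z_{u1}$.

For $Z_u\not\equiv0$, the function $\log Z_u(e^{\beta z})$ therefore has a holomorphic branch on the convex set $S(\theta/\beta)$ that is real on $\mathbb R^n$.

*Regularity.* Fix $z\in S(\theta/(2\beta))$ and a coordinate $j$. Write $Z_u(e^{\beta z})=C_0+C_1$, where $C_1$ collects the monomials containing $w_j$. Stability gives $C_0+\lambda C_1\ne0$ for all nonzero $\lambda$ with $|\arg\lambda|<\theta/2$. If $C_1\ne0$, then $-C_0/C_1$ lies outside this sector, so $|1+C_0/C_1|\ge\sin(\theta/2)\ge\theta/4$. In all cases,
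$$|\partial_j\log Z_u(e^{\beta z})|=\beta\Bigl|\frac{C_1}{C_0+C_1}\Bigr|\le\frac{4\beta}\theta.$$
The same bound holds for $Z=Z_\emptyset$. Hence $|\partial_j\log P_u|\le\alpha$ on $S(\theta/(2\beta))$, which contains $S(1/\alpha)$.

*The $\ell_1$ bound.* On $S(\theta/\beta)$, the ratio $e^{f_u}=Z_{u1}/Z_{u0}$ is never a negative real number, because $Z_{u0}+\lambda Z_{u1}\ne0$ for $\lambda>0$. Since $f_u$ is real on $\mathbb R^n$, connectedness gives $|\operatorname{Im}f_u|<\pi$.

Fix $z\in S(\theta/(2\beta))$ and $v\in\mathbb C^n$ with $\|v\|_\infty\le1$. The map $t\mapsto f_u(z+tv)$ sends the disc of radius $\rho=\theta/(2\beta)$ into the strip $|\operatorname{Im}|<\pi$. By the Schwarz–Pick lemma, its derivative at $0$ has modulus at most $4/\rho=\alpha$. Maximizing over $v$ gives $\|\nabla f_u(z)\|_1\le\alpha$. ∎

## B Omitted Proofs for Section 3

### B.1 Proof of Lemma 8

We use the forest formula of Brydges and Kennedy (1987) and Abdesselam and Rivasseau (1995). It states that every smooth function $\Psi$ of the entries $(X_{vv'})_{v<v'}$ satisfies
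$$\Psi(1,\dots,1)=\sum_{T\text{ forest on }[k]}\mathbb E\Bigl[\Bigl(\prod_{\{v,v'\}\in T}\frac\partial{\partial X_{vv'}}\Bigr)\Psi(X)\Bigr],$$
where $X$ is the random matrix associated with $T$ in Section 3.2.

Apply it to $\Psi(X)=\exp(-\frac12\sum_{v,v'}X_{vv'}\langle\xi_v,\xi_{v'}\rangle)$ with $\xi_v\in\mathbb R^n$. This is the characteristic function of $(\gamma^1,\dots,\gamma^k)$ given $X$. Differentiating in $X_{vv'}$ multiplies it by $-\langle\xi_v,\xi_{v'}\rangle$. Therefore
$$\mathbb E\prod_{v=1}^kK_v(\gamma)=\sum_{T\text{ forest on }[k]}\mathbb E\,\mathcal A_T\tag{5}$$
holds for $K_v(t)=e^{\mathrm i\langle\xi_v,t\rangle}$. Fourier inversion extends (5) to smooth compactly supported functions. Admissible functions have bounded derivatives of each order on $\mathbb R^n$, so a smooth cutoff and dominated convergence extend (5) to them.

The Gaussian vectors in different components of a forest are independent, so $\mathbb E\mathcal A_T$ factors over the components. Grouping forests by their vertex partitions gives
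$$\mathbb EK(\gamma)^k=\sum_{\Pi\text{ partition of }[k]}\ \prod_{C\in\Pi}\tau_{|C|}(K).$$
These are the moment–cumulant relations, which are equivalent to the stated identity. ∎

## C Omitted Proofs for Section 5

### C.1 Proof of Theorem 12

Take $h$ from Lemma 11 and put $g=(I-c\Delta)^\ell h$, so that $0\le g\le1$. Let $\omega=\beta\ell\le1$, and note that $\beta\le1$. For a sequence $f$ with summable differences, define
$$\mathcal F(f)=\sum_{m\in\mathbb Z}\bigl(f(m+1)-f(m)\bigr)e^{-\mathrm i\omega m}.$$
Then
$$\mathcal F(g)=\bigl(1+4c\sin^2(\omega/2)\bigr)^\ell\,\mathcal F(h).\tag{6}$$

*Upper bound for $g$.* Let $m_0$ be the largest integer with $\beta m_0+t_0\le0$, and let $\chi(m)=\mathbf 1[m>m_0]$. Since $|h(m)-\chi(m)|\le e^{-|\beta m+t_0|}$,
$$\|h-\chi\|_1\le\frac2{1-e^{-\beta}}\le\frac{3.2}\beta.$$
Applying (H1) $\ell$ times gives $h(m)=\mathbb E\,g(m+\eta)$, where $\eta$ is a sum of $\ell$ independent discrete Laplace variables. As $\eta$ is symmetric and $g\ge0$,
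$$\sum_{m\le m_0}h(m)=\sum_mg(m)\Pr[\eta\ge m-m_0]\ge\frac12\sum_{m\le m_0}g(m).$$
The same argument applies to $1-h$ and $1-g$ on $m>m_0$. Thus $\|g-\chi\|_1\le6.4/\beta$, and
$$|\mathcal F(g)|\le|\mathcal F(\chi)|+|e^{\mathrm i\omega}-1|\,\|g-\chi\|_1\le1+6.4\ell\le7.4\ell.\tag{7}$$

*Lower bound for $h$.* On the real line, $h'$ is a logistic density, whose Fourier transform has modulus $(\pi\xi/\beta)/\sinh(\pi\xi/\beta)$. So $h(t+1)-h(t)$ is a Schwartz function whose transform has modulus
$$\frac{2\pi|\sin(\xi/2)|}{\beta\sinh(\pi|\xi|/\beta)}.$$
By Poisson summation, $\mathcal F(h)$ is the sum of this transform over $\xi=\omega+2\pi j$ for $j\in\mathbb Z$. For $j\ne0$, the modulus of the $j$th term is at most $e^{-\pi(2\pi|j|-2)}$ times that of the term $j=0$. These factors sum to less than $0.01$. Using $2\sin(\omega/2)\ge0.95\,\omega$,
$$|\mathcal F(h)|\ge0.99\cdot\frac{0.95\,\pi\ell}{\sinh(\pi\ell)}\ge5.9\,\ell e^{-\pi\ell}.\tag{8}$$

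Combining (6), (7) and (8) and taking $\ell$th roots gives $1+0.9\,c\,\omega^2\le(7.4/5.9)e^\pi$. Hence $c\,\omega^2<32$, that is,
$$2\sinh(\varepsilon/2)=c^{-1/2}>\frac{\beta\ell}{5.7}.$$
If $\varepsilon<\beta\ell/6\le1/6$, the left side is at most $1.01\,\varepsilon<\beta\ell/5.9$, a contradiction. ∎
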